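# The Memory Cost of Link Failure Detection in Multi-hop Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), a plant and its controller exchange data over acyclic networks of wireless relays. D'Innocenzo, Di Benedetto and Serra isolate sensor-side link failures by giving each path its own memory slot and terminating node. They ask what changes when failures are bounded in number or some paths are secure. We study noise-free SISO MCNs in which a faulty link adds arbitrary signals to all its slots.

For linear time-invariant relays and residual generators, we prove that one terminating node per path is exactly optimal on every graph if any set of links may fail. If at most $s$ of the $m$ links fail, the worst-case optimum for fixed $s$ is $\Theta(m^{\lceil s/2\rceil})$. Detecting actuation failures despite any known, non-disconnecting set of at most $s$ sensor-side failures costs $\Theta(m^{\lfloor s/2\rfloor})$ in the worst case. For this second task, with secure links and no bound on the failures, we find the exact cost on every graph. If the non-disconnecting set of at most $s$ links is unknown, the original design leaves at most $2^s$ candidates for the plant output, and this is tight.

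## I. Introduction

In a wireless networked control system, measurements and commands often cross several radio hops. A Multi-hop Control Network models this with a controllability graph $G_{\mathcal R}$ from the controller to the plant and an observability graph $G_{\mathcal O}$ from the plant to the controller. Sending data over many paths keeps the loop closed when links fail, provided that the controller can tell which paths still work.

D'Innocenzo, Di Benedetto and Serra [1] treat this as a Fault Detection and Identification (FDI) problem in the sense of [2]. Their relays add incoming data with positive weights. Their condition for isolating all failures of $G_{\mathcal O}$ is that the scheduled graph be a tree whose leaves, the *terminating nodes*, are read by the controller. On other graphs they emulate the tree by keeping the data of different paths in different memory slots. They also show that their FDI problem is unsolvable when both graphs can fail. They leave open the cases of boundedly many simultaneous failures and of secure paths.

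The emulated tree has one leaf per path, and a graph with $m$ links can have $2^{m/4}$ paths. In this paper we ask how much of this cost can be removed, either by coding across slots or by bounding the number of failures.

The later papers [3]–[5] give solvability conditions for FDI on SISO and MIMO MCNs. To our knowledge, they do not bound the cost of the best protocol on a given graph. In network tomography, [6] locates errors from their signatures on unit-capacity links, and [7] relates the size of the coding field to the number of paths. Replacement path coverings [8] are families of subgraphs that avoid failure sets, with sizes governed by a bound on path length. The closest precedent for our example is the ladder of [9], which forces linearly many precomputed flows under two failures. We chain such ladders and prove a lower bound that also holds for coded protocols. Flooding with path labels goes back to Dolev [10], who needs connectivity $2s+1$ to decode uniquely. Nonlinear relays are known to outperform linear ones in network error correction [11], [12].

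Our results assume an acyclic graph, no noise and arbitrary failure signals. They need no connectivity beyond one path. The first three concern linear time-invariant (LTI) relays and residual generators.

1. If any set of links may fail, the emulated tree of [1] is optimal on every graph, both in terminating nodes and in the slots of each link (Theorem 3).
2. With at most $s$ failures, the worst-case number of terminating nodes is $(\Theta(m/s))^{\lceil s/2\rceil}$ for $m\ge16\lceil s/2\rceil$. The design that attains it is explicit (Theorem 6).
3. To detect failures of $G_{\mathcal R}$ despite a known, non-disconnecting failure of $G_{\mathcal O}$, the exponent is $\lfloor s/2\rfloor$. With secure links and no bound on the failures, we obtain the exact number for this task on every graph (Theorem 7).
4. If the failure of $G_{\mathcal O}$ is unknown, non-disconnecting and has at most $s$ links, the emulated tree leaves at most $2^s$ candidates for the plant output. This is tight (Theorem 9).

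Linearity is essential in the third result. Nonlinear relays recover the output, for a known non-disconnecting failure, with fewer than $3\cdot s!$ data packets per link and a header whose length depends only on $m$ and $s$ (Theorem 10).

## II. Modeling of MCNs with Memory Slots

Let $G_{\mathcal O}=(V,E)$ be acyclic, with $m=|E|$ links, sensor node $v_y$ and controller node $v_c$. A *path* runs from $v_y$ to $v_c$ unless other endpoints are named. Every node and link lies on a path.

The links of a set $U\subseteq E$ can fail, and the others are *secure*. We take $U=E$ unless stated otherwise. A *configuration* is a set $f\subseteq U$. It is *disconnecting* if it meets every path. Two configurations are *equivalent* if they meet the same paths.

The sampled SISO plant has transfer function $P(z)\neq0$ and output

$$w=P(z)\big(G_{\mathcal R}(z)u+\nu_{\mathcal R}\big).$$

Here $u$ is the command, and the arbitrary signal $\nu_{\mathcal R}$ represents failures of $G_{\mathcal R}$. We add two auxiliary links that never fail: $e_0$ enters $v_y$ and $e_\infty$ leaves $v_c$.

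**Definition 1.** A *linear protocol* assigns $b_e\ge0$ slots to each link $e$, with $b_{e_0}=1$ and $b_{e_\infty}=n_S$. It assigns a proper $b_g\times b_e$ transfer matrix $A_{g,e}(z)$ to each pair of consecutive links $e,g$. Under a configuration $f$,

$$x_{e_0}=w,\qquad x_g=\sum_e A_{g,e}x_e+\nu_g,\qquad y=x_{e_\infty},$$

where $\nu_g$ is arbitrary for $g\in f$ and zero otherwise. The $n_S$ components of $y$ are the terminating nodes.

The weights and scheduling delays of [1] are special cases of the matrices $A_{g,e}$. A failure of a radio link affects all of its slots. As in the FDI model of [1], the detector knows nothing about the failure signals. Our lower bounds use this assumption, so they do not cover detectors that rely on a faulty link delivering zero.

Define the *signatures* by

$$L_{e_\infty}=I,\qquad L_e=\sum_g L_gA_{g,e}. \tag{1}$$

Then $y=L_{e_0}w+\sum_{e\in f}L_e\nu_e$. All linear algebra below is over the field $\mathbb K=\mathbb R(z)$. We write $\mathcal L_e\subseteq\mathbb K^{n_S}$ for the column span of $L_e$, and $\mathcal L_f=\sum_{e\in f}\mathcal L_e$.

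**Definition 2.** A *route* is a nonempty union of paths. The *separated protocol* of routes $H_1,\dots,H_n$ gives each link one slot for each route that contains it. Every route is fed with $w$. Slot $i$ of a link carries the sum of the slots $i$ of the preceding links, with the delays of any fixed scheduling, and $y_i$ is the resulting sum at $v_c$.

Thus $n_S=n$ and $b_e\le n$. No cancellation occurs, so

$$\text{row } i \text{ of } L_e \text{ is nonzero}\iff e\in H_i. \tag{2}$$

If every route is a single path, the slots form a tree. The emulated tree of [1], which we call the *full tree*, uses all paths and shares slots along common initial segments. In it, link $e$ has one slot for each path from $v_y$ that ends with $e$. Each node copies all its incoming slots to every outgoing link. Property (2) still holds.

## III. Fault Detection with Few Memory Slots

A *residual generator* is a stable proper filter $Qy+Q_uu$ whose overall transfer function from $u$ is zero. It is *insensitive* to $f$ if its transfer function from $\nu_e$ is zero for every $e\in f$, and *sensitive* otherwise. Sensitivity to $\nu_{\mathcal R}$ is defined likewise.

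**Definition 3.** A linear protocol is *$s$-isolating* if, for any two inequivalent configurations of at most $s$ links, some residual generator is insensitive to one and sensitive to the other. It is *$s$-decoupling* if, for each non-disconnecting $f$ with $|f|\le s$, some residual generator is insensitive to $f$ and sensitive to $\nu_{\mathcal R}$.

Isolation is needed by any bank of residual generators that identifies the class of $f$ from which residuals respond. If decoupling fails for $f$, every filter of $y$ that rejects $f$ also rejects the plant output.

**Proposition 1.** A protocol is $s$-isolating if and only if $\mathcal L_f\ne\mathcal L_{f'}$ for all inequivalent $f,f'$ of at most $s$ links. It is $s$-decoupling if and only if $L_{e_0}\notin\mathcal L_f$ for all non-disconnecting $f$ with $|f|\le s$.

*Proof.* The transfer functions from $\nu_e$ and $\nu_{\mathcal R}$ to the residual are $QL_e$ and $QL_{e_0}P$. Given any row $Q$ over $\mathbb K$, put $Q_u=-QL_{e_0}PG_{\mathcal R}$. A nonzero scalar multiple of $(Q,Q_u)$ is polynomial in $z^{-1}$, and is therefore a residual generator. Finally, a subspace is determined by the rows that annihilate it. ∎

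Replacing $y$ by all the slots that enter $v_c$ preserves both properties. Each lower bound on $n_S$ below therefore also bounds the number of these slots.

The *trace* of a path $p$ is $p\cap U$. Let $\mathcal T$ be the set of traces that are minimal under inclusion. The following lemma gives both of our exact lower bounds.

**Lemma 2.** Assume $\varnothing\notin\mathcal T$. Suppose that for each $T\in\mathcal T$ there is a row $Q_T$ with $Q_TL_g=0$ for all $g\in U\setminus T$ and $Q_TL_{t_1}\ne0$, where $t_1$ is the first link of $T$. Then $n_S\ge|\mathcal T|$.

*Proof.* Order the links linearly so that they increase along paths. For $e<g$ in $U\cup\{e_0,e_\infty\}$, let $M_{g,e}$ be the transfer matrix from $e$ to $g$ along those paths whose intermediate links are all secure. Then

$$L_e=\sum_{g\in U\cup\{e_\infty\},\ g>e}L_gM_{g,e}.$$

Let $T=\{t_1<\dots<t_k\}\in\mathcal T$, and put $t_0=e_0$ and $t_{k+1}=e_\infty$. We have $M_{t_j,t_i}=0$ for $j>i+1$, since otherwise some path would have a smaller trace.

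Suppose that a row $Q$ annihilates $L_g$ for every $g\in U\setminus T$ with $g>t_i$. Then

$$QL_{t_j}=QL_{t_{j+1}}M_{t_{j+1},t_j}\qquad(i\le j\le k). \tag{3}$$

Put $M_T=M_{t_{k+1},t_k}\cdots M_{t_2,t_1}$. By (3), $Q_TM_T=Q_TL_{t_1}\neq0$.

Write $T'\prec T$ if the largest link of their symmetric difference belongs to $T$. This is a total order on $\mathcal T$. If that link is $t_i$, then (3) applies to $Q_{T'}$ and gives

$$Q_{T'}M_{t_{k+1},t_k}\cdots M_{t_{i+1},t_i}=Q_{T'}L_{t_i}=0.$$

Hence $Q_{T'}M_T=0$. If the rows $Q_T$ satisfied a nontrivial linear relation, multiplying it by $M_T$ for the largest $T$ that occurs would give a contradiction. So these rows are independent. ∎

We consider three cases. In the first two, only $G_{\mathcal O}$ fails, first without and then with a bound on the number of faulty links. In the third, both graphs fail.

### A. $G_{\mathcal R}$ fault-free and any number of failures in $G_{\mathcal O}$

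**Theorem 3.** On every graph, the least $n_S$ of an $m$-isolating linear protocol equals the number of paths. Moreover, in any such protocol, $b_e$ is at least the number of paths from $v_y$ that end with $e$. The full tree attains all these bounds.

*Proof.* (**sufficiency**) If $f$ and $f'$ are inequivalent, some path avoids one of them and meets the other. By (2), $\mathcal L_f\ne\mathcal L_{f'}$ in the full tree.

(**necessity**) Since $U=E$, the set $\mathcal T$ consists of all paths. For a path $p$ with first link $t_1$, the configurations $f=E\setminus p$ and $f\cup\{t_1\}$ are inequivalent. Thus $\mathcal L_{t_1}\not\subseteq\mathcal L_f$, which provides the row $Q_p$ required by Lemma 2.

Now fix a link $e$ and a path $q$ from its head to $v_c$. Consider the paths $p$ that end with $e$ followed by $q$. If $e$ leaves $v_y$, then $Q_pL_e\ne0$ gives $b_e\ge1$.

Otherwise let $G'$ consist of the links that precede $e$ on some path. Let $L'_g$ be the signatures in $G'$, with $e$ in the role of $e_\infty$. By acyclicity, a link outside $G'\cup\{e\}$ that directly follows a link of $G'$ is not on $p$. Backward induction in (1) therefore gives $Q_pL_g=(Q_pL_e)L'_g$ for all $g\in G'$. Lemma 2, applied to $G'$ and the rows $Q_pL_e$, yields the bound on $b_e$. ∎

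Thus negative weights, mixing of slots and filtering at the relays cannot save a single slot. The next section shows that a bound on the number of failures makes the cost polynomial.

### B. $G_{\mathcal R}$ fault-free and at most $s$ failures in $G_{\mathcal O}$

Number the nodes in topological order, and identify each node with its number. The *position* of a link is its tail. Put $C_r=\sum_{i\le r}\binom mi$, so that $C_r\le(3m/r)^r$ for $1\le r\le m$.

**Lemma 4.** On every graph the following families exist.

(a) For $r\ge0$, at most $2^{r+1}C_r$ paths such that each non-disconnecting $f$ with $|f|\le2r+1$ is avoided by one of them.

(b) For $r\ge1$, at most $3^{r+1}C_r$ routes such that, whenever $|f|\le2r$ and $e$ lies on a path avoiding $f$, one of the routes contains $e$ and avoids $f$.

*Proof.* Whenever $v'$ is reachable from $v$, fix two paths from $v$ to $v'$ that share only the links common to all such paths. They exist by the max-flow min-cut theorem, applied with capacity 2 on those common links and capacity 1 on the others. If $v=v'$, both are empty.

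Choose at most $r$ links that lie on a common path, and call them *anchors*. They leave at most $r+1$ *gaps*: from $v_y$ to the first anchor, between consecutive anchors, and from the last anchor to $v_c$. For (a), fill each gap with one of its two fixed paths. For (b), allow as a third choice the union of all paths across the gap. Taking all choices gives the stated sizes.

Say that a link $(v,v')$ *covers* the positions in $[v,v')$. A link *falls in* the gap from $v$ to $v'$ if its position is in $[v,v')$. Only such links can lie on a path across that gap. A link whose position is covered by an anchor falls in no gap.

Let $p$ be a path avoiding $f$, and list $f$ as $a_1,a_2,\dots$ by nondecreasing position. Exactly one link $c(a_i)$ of $p$ covers the position of $a_i$. We take all anchors on $p$. If at most one link of $f$ falls in a gap, then one of the two fixed paths avoids $f$, because $p$ crosses that gap without using the link.

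For (a), take the anchors $c(a_2),c(a_4),\dots$. Of any two consecutive links in the list, one has a covered position. Gaps are intervals, so at most one link of $f$ falls in each.

For (b), let $p$ contain $e$. Let $j$ links of $f$ have positions before those covered by $e$, and let $j'$ have positions after them. Take as anchors $e$ and the links $c(a)$ for every second $a$ in each of these two groups. The preceding argument applies, with $1+\lfloor j/2\rfloor+\lfloor j'/2\rfloor$ anchors at most.

This number exceeds $r$ only if $j$ and $j'$ are even and $j+j'=2r$. In that case take instead the at most $r$ anchors

$$c(a_2),c(a_4),\dots,c(a_j),\qquad c(a_{j+1}),c(a_{j+3}),\dots,c(a_{2r-1}).$$

Again at most one link of $f$ falls in each gap. The link $e$ is not an anchor. Its gap lies after the position of $a_j$ and before that of $a_{j+1}$, where these links exist, so no link of $f$ falls in it. Fill that gap with the third choice, which contains $e$. ∎

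For the lower bound we use the *ladder* of length $k\ge2$. It has nodes $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$, links $(\alpha_i,\alpha_{i+1})$ and $(\beta_i,\beta_{i+1})$, and rungs $(\alpha_i,\beta_i)$. Its entry is $\alpha_1$ and its exit is $\beta_k$.

Let $\Lambda_{k,r}$ consist of $r$ ladders in series, each exit being identified with the next entry. This graph is planar, has $r(3k-2)$ links, and has in-degrees and out-degrees at most 2.

For a node $v$, let $\mathcal S(v)$ be the sum of the spaces $\mathcal L_g$ over the links $g$ that leave $v$. Then $\mathcal S(v_c)=\mathbb K^{n_S}$. By (1), $\mathcal L_e\subseteq\mathcal S(v)$ whenever $e$ enters $v$. For subspaces $\mathcal X,\mathcal Z$, write

$$d(\mathcal X\mid\mathcal Z)=\dim(\mathcal X+\mathcal Z)-\dim\mathcal Z.$$

This quantity does not increase when $\mathcal Z$ grows.

**Lemma 5.** Let a linear protocol on $\Lambda_{k,r}$ be given, and let $0\le h\le r$. Let $v$ be the entry of the last $h$ ladders, with $v=v_c$ if $h=0$. Then some non-disconnecting $f$ of at most $2h$ links, all in these ladders, satisfies

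$$d(\mathcal S(v)\mid\mathcal L_f)\le n_S/k^h.$$

*Proof.* For $h=0$ take $f=\varnothing$. Suppose that $f$ has been found for $h<r$. Put $\mathcal Z=\mathcal L_f$ and consider the preceding ladder.

Let $\mathcal B_0=0$ and $\mathcal B_i=\mathcal S(\beta_i)$. For $1\le i<k$, the space $\mathcal B_i$ is the signature space of $(\beta_i,\beta_{i+1})$. Hence $\mathcal B_0\subseteq\dots\subseteq\mathcal B_k$, and

$$\sum_{i=1}^k d(\mathcal B_i\mid\mathcal Z+\mathcal B_{i-1})=d(\mathcal B_k\mid\mathcal Z)\le n_S/k^h.$$

Choose $i$ with the smallest term. Form $f'$ by adding to $f$ the links $(\alpha_i,\alpha_{i+1})$ and $(\beta_{i-1},\beta_i)$, omitting any that does not exist. The path through rung $i$ survives, so $f'$ is non-disconnecting.

The signature spaces of rungs $1,\dots,i$ lie in $\mathcal B_i$. Expanding (1) along $\alpha_1,\dots,\alpha_i$ therefore gives $\mathcal S(\alpha_1)\subseteq\mathcal B_i+\mathcal L_{f'}$. Since $\mathcal L_{f'}\supseteq\mathcal Z+\mathcal B_{i-1}$,

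$$d(\mathcal S(\alpha_1)\mid\mathcal L_{f'})\le d(\mathcal B_i\mid\mathcal Z+\mathcal B_{i-1})\le n_S/k^{h+1}.$$

This completes the induction. ∎

**Theorem 6.** Let $1\le s\le m$ and $r=\lceil s/2\rceil$. Every graph with $m$ links has an $s$-isolating separated protocol with

$$n_S\le3\,(9m/r)^r.$$

If $m\ge16r$, there is a planar graph with at most $m$ links on which every $s$-isolating linear protocol has

$$n_S\ge\big(m/(4r)\big)^r.$$

*Proof.* (**sufficiency**) Use the routes of Lemma 4(b). Let $f,f'$ be inequivalent, with at most $s$ links each. After exchanging them if necessary, some path avoids $f$ and contains a link $e\in f'$. Some route then contains $e$ and avoids $f$. By (2), $\mathcal L_f\ne\mathcal L_{f'}$.

(**necessity**) Take $\Lambda_{k,r}$ with $k=\lfloor(m/r+2)/3\rfloor$. It has at most $m$ links, and

$$k-1\ge(m/r-4)/3\ge m/(4r).$$

Let $f$ be given by Lemma 5 with $h=r-1$. In the first ladder, the link $(\beta_i,\beta_{i+1})$ meets exactly the paths through rungs $1,\dots,i$. Thus $f$ and the configurations $f\cup\{(\beta_i,\beta_{i+1})\}$, for $1\le i<k$, are pairwise inequivalent. Each has at most $2r-1\le s$ links.

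By Proposition 1, the nested spaces $\mathcal L_f+\mathcal B_i$, for $0\le i<k$, are distinct. Therefore

$$k-1\le d(\mathcal B_k\mid\mathcal L_f)\le n_S/k^{r-1},$$

and $n_S\ge(k-1)^r$. ∎

The worst-case cost is thus linear in $m$ for one or two failures, and quadratic for three or four. The design uses positive weights and any scheduling.

It also has a simple decoder. Form one residual per route by comparing $y_i$ with its nominal value. The union of the routes whose residuals are insensitive to $f$ is exactly the union of the intact paths. If faulty links merely deliver zero, every route that meets $f$ still has a changed transfer function, because the lost terms have positive coefficients.

### C. Failures in both $G_{\mathcal R}$ and $G_{\mathcal O}$

By [1], no residual is sensitive to $\nu_{\mathcal R}$ and insensitive to all failures of $G_{\mathcal O}$ at once. The following theorem gives the cost of having one residual for each non-disconnecting configuration.

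**Theorem 7.**

(i) For every graph and every $U\subseteq E$, the least $n_S$ of an $m$-decoupling linear protocol is the number $|\mathcal T|$ of minimal traces.

(ii) Let $U=E$, $2\le s\le m$ and $r=\lfloor s/2\rfloor$. Every graph with $m$ links has an $s$-decoupling protocol with $n_S\le2(6m/r)^r$. If $m\ge16r$, there is a planar graph with at most $m$ links on which every $s$-decoupling linear protocol has $n_S\ge(m/(4r))^r$.

For $s=1$, two terminating nodes suffice. All these upper bounds are achieved by trees.

*Proof.* (**sufficiency**) By (2), it is enough that each configuration in question be avoided by a chosen path. For (i), choose one path for each minimal trace. For (ii) and for $s=1$, use Lemma 4(a).

(**necessity**) In (i), if $\varnothing\in\mathcal T$, then $|\mathcal T|=1$ and the bound is immediate. Otherwise, for each $T\in\mathcal T$, the configuration $U\setminus T$ is non-disconnecting. So some row $Q_T$ annihilates $\mathcal L_{U\setminus T}$ but not $L_{e_0}$. Equation (3) with $j=0$ shows that $Q_TL_{t_1}\ne0$, and Lemma 2 applies.

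In (ii), take $\Lambda_{k,r}$ with $k$ as in Theorem 6, and apply Lemma 5 with $h=r$. We have $L_{e_0}\in\mathcal S(v_y)$ and $L_{e_0}\notin\mathcal L_f$. Hence $1\le d(\mathcal S(v_y)\mid\mathcal L_f)\le n_S/k^r$. ∎

We next let the configuration be unknown and measure the ambiguity left by the full tree. Remove the known gains and delays, and follow one packet $w$ through the network. The packet belongs to a set $X$ and may be a single sample or a block of samples.

The controller receives a function $Y$ from paths to $X$. Call $w$ a *candidate* for $Y$ if some non-disconnecting configuration of at most $s$ links can produce $Y$ from $w$. We use a theorem of Baswana, Choudhary and Roditty.

**Theorem 8** ([13]). Let $D$ be a directed graph with a root, and let $s\ge1$. Then $D$ has a spanning subgraph $D'$ with all in-degrees at most $2^s$ and the following property. For every set $F$ of at most $s$ arcs, the same vertices are reachable from the root in $D-F$ and in $D'-F$.

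**Theorem 9.** For the full tree of any graph and any $s\ge1$, each $Y$ has at most $2^s$ candidates. On $\Lambda_{2,s}$, which has $2^s$ paths, every value taken by any $Y$ is a candidate. The bound is therefore attained when $|X|\ge2^s$.

*Proof.* A *content* of a node $v$ is a function $\varphi$ from the paths between $v_y$ and $v$ to $X$. For a link $e=(v',v)$, let $\varphi_e$ be the content of $v'$ given by $\varphi_e(q)=\varphi(qe)$.

Build a graph $D$ from the root $(v_c,Y)$. From each vertex $(v,\varphi)$, draw an arc labelled $e$ to $(v',\varphi_e)$ for each link $e=(v',v)$. Equal pairs are the same vertex, as in a reduced decision diagram [14]. Add a vertex $*$ with an arc from every vertex $(v_y,\cdot)$. Parallel arcs may be subdivided.

Let $w$ be a candidate with configuration $f$, and let $\varphi^v$ be the actual content of $v$ in that execution. Then

$$\varphi^{v_c}=Y,\qquad\varphi^{v_y}=w,\qquad(\varphi^v)_e=\varphi^{v'}\quad\text{for }e=(v',v)\notin f. \tag{4}$$

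For each $e=(v',v)\in f$, delete the arc labelled $e$ that leaves $(v,\varphi^v)$, if this vertex exists. This deletes at most $s$ arcs.

By (4) and induction from the root, every pair that remains reachable has the form $(v,\varphi^v)$. Following backwards a path that avoids $f$ shows that $(v_y,w)$ remains reachable. So $*$ is reachable, and only through the arc from $(v_y,w)$. That arc must belong to the subgraph $D'$ of Theorem 8. Distinct candidates give distinct arcs into $*$, which proves the bound.

Now let $Y$ be any function on the paths of $\Lambda_{2,s}$, and fix a path $p$. In each ladder, put into $f$ the link that enters the exit and is not on $p$. Send $w=Y(p)$. On each $a\in f$, set the slot of a path $q$ ending with $a$ to $Y(qp')$, where $p'$ is the part of $p$ after the head of $a$. Every path other than $p$ follows $p$ after its last faulty link. The controller therefore receives $Y$. ∎

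The impossibility result of [1] thus has a bounded form. Under at most $s$ non-disconnecting failures of $G_{\mathcal O}$, the ambiguity in the plant output is at most $2^s$-fold, however large the network is.

We finally show that Theorem 7(ii) depends on linearity. In a *general protocol*, each node sends arbitrary functions of its incoming messages, and a faulty link may replace its message by any other. The protocol *recovers from $s$ failures* if, for each non-disconnecting $f$ with $|f|\le s$, some function of the messages entering $v_c$ returns $w$ whenever only links of $f$ fail. For linear protocols with constant matrices, this is the same as being $s$-decoupling.

**Theorem 10.** For every graph and every $s\ge1$, some general protocol recovers from $s$ failures while each link carries fewer than $3\cdot s!$ elements of $X$ and a header of $O_s(m^s)$ bits. The header length does not depend on $X$. On $\Lambda_{2,s}$ with $X$ finite, every protocol that recovers from $s$ failures needs at least $|X|^{2^s}$ possible inputs at $v_c$.

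*Proof.* (**sufficiency**) Put $N_{-1}=0$ and $N_j=1+jN_{j-1}$, so that $N_s=\sum_{i=0}^s s!/i!<3\cdot s!$. Let $\mathcal F$ be the set of configurations of at most $s$ links. Let $n_v(f)$ count the links of $f$ with position less than $v$. Let $\lambda_v(f)$ be the largest such position, or $-\infty$ if there is none.

A *table* is a partial map from $\mathcal F$ to $X$. It is *valid at $v$* if, for each $0\le j\le s$, it takes at most $N_j$ values on $\{f:n_v(f)\le j\}$. A valid table is encoded by at most $N_s$ elements of $X$ and a header with one index or blank for each $f$.

For each $f$ and each $v\neq v_y$ reachable from $v_y$ while avoiding $f$, fix the last link $e(f,v)$ of such a path. The sensor sends the constant table $w$. Every other node $v$ acts as follows.

1. If the message on a link $(v',v)$ is not a table valid at $v'$, replace it by the empty table.
2. Let $\psi_v(f)$ be the entry at $f$ of the table on $e(f,v)$, when both exist.
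3. Send the restriction of $\psi_v$ to those $f$ that pass the following test. For every $j$ with $n_v(f)\le j\le s$, the map $\psi_v$ takes at most $N_j$ values on

$$\{f':\ n_v(f')\le j,\ \lambda_v(f')\ge\lambda_v(f)\}. \tag{5}$$

The table sent is valid at $v$. Indeed, for a given $j$, it suffices to use the test of a retained $f$ that minimizes $\lambda_v(f)$ subject to $n_v(f)\le j$.

Let $f$ be the actual configuration. We show that it passes the test at every node $v$. Take $f'$ in (5) with $\psi_v(f')$ defined, and follow the links $e(f',\cdot)$ backwards from $v$. If no link of $f$ is met, then $\psi_v(f')=w$.

Otherwise let $a$ be the first link of $f$ met, with tail $v'$. Then $\psi_v(f')$ is the entry at $f'$ of the table accepted on $a$, which is valid at $v'$. Since $v'\le\lambda_v(f)\le\lambda_v(f')$, we have $n_{v'}(f')\le j-1$. Each such link $a$ thus contributes at most $N_{j-1}$ values, and there are at most $n_v(f)\le j$ of them. The total is at most $1+jN_{j-1}=N_j$.

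So the entry at $f$ is never discarded by the test. Induction along the links $e(f,\cdot)$ gives $\psi_{v_c}(f)=w$.

(**necessity**) For each node $v$ and content $\varphi$, define an input $I(v,\varphi)$ recursively. At $v_y$ it is the packet $\varphi$. Elsewhere, its message on $e=(v',v)$ is what $v'$ sends on $e$ when its input is $I(v',\varphi_e)$.

For any $Y$ and any path $p$ of $\Lambda_{2,s}$, the proof of Theorem 9 gives contents that satisfy (4) with $w=Y(p)$. The configuration $f$ used there depends only on $p$. The inputs $I(v,\varphi^v)$ form an execution of the general protocol in which only links of $f$ fail. Hence $I(v_c,Y)$ determines $Y(p)$ for every $p$, and the map $Y\mapsto I(v_c,Y)$ is injective. ∎

Because of its header, this protocol saves bandwidth only for long packets. In that regime, relays that compare and discard data have a cost that does not grow with the network. We have not closed the gap between $2^s$ and $3\cdot s!$ packets. For bounded $s$, we have determined the linear optimum only in the worst case over graphs, and its value on an arbitrary given graph remains open.
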